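\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vid}{V^{\mathsf{id}}}
\newcommand{\Vran}{V^{\mathsf{ran}}}
\newcommand{\Vdet}{V^{\mathsf{det}}}
\newcommand{\Vrr}{V^{\mathsf{rr}}}

\begin{document}
\title{Unified Sampling and Scheduling under Worst-Case Correlation of the Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent sources, scheduling status updates by tracking error outperforms scheduling by age of information. We ask how much of this advantage can be guaranteed when the law of each source is known but the joint law is not. There are $N$ sources, one reliable update per slot, and a receiver that holds the last sample of each source. For statistically identical symmetric two-state sources or Gaussian random walks, no deterministic policy guarantees any improvement over round robin. The greedy policies of Jiang, Zhou, Niu and Cheng nevertheless never lose to round robin on these sources, provided the correlation is non-anticipating. Randomization restores a strict advantage. We construct local samplers whose request probability, given the source path, is bounded by a fixed share of the channel, and use them to show that identical sources are asymptotically the worst case. For two-state sources with flip probability $\lambda/N$, the minimax error probability tends to $\lambda/(2+2\lambda)$. For symmetric random walks with unit variance and finite fourth moment, the minimax mean-square error is $(c^*+o(1))N$, where $c^*$ does not depend on the increment law and $1/4\le c^*\le 25/54$. It thus lies strictly between Whittle's relaxed bound $N/6$ and the round-robin error $N/2$.
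\end{abstract}

\section{Introduction}
Age of information (AoI) \cite{kaul} lets a scheduler keep many remote statuses fresh without looking at their values. Jiang, Zhou, Niu and Cheng \cite{jiang} call this the \emph{separate} approach, and show that a \emph{unified} approach, driven by the actual tracking errors, does better. For two-state Markov sources their policy updates the slowest source that is in error. For homogeneous random walks their Whittle index policy updates the largest error, a rule known in control as try-once-discard \cite{walsh}. The advantage can be large. For one Wiener source at a given average sampling rate, the mean-square error drops by a factor of three \cite{astrom,sun}. A similar gain is reported for many independent walks on a random access channel \cite{chen}, and index policies have been extended to Gauss--Markov sources \cite{ornee}.

These network results assume independent sources, so that urgent updates are spread over time. The case study in \cite{jiang} is of the opposite kind: the statuses of about $35{,}000$ terminals are all driven by one moving transmitter. Many nodes may then become urgent together, and the joint law is hard to model. This suggests the following question. \emph{How much of the advantage of the unified approach can be guaranteed from the marginal laws alone?}

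To our knowledge the question has not been studied. Event triggering is known to be vulnerable to contention \cite{blind,xia}, but the loss considered here occurs even with an ideal central scheduler. The closest work on correlated sources is \cite{rama}, which assumes a known Gaussian covariance and a Kalman receiver, and shows that AoI scheduling is within a constant factor of optimal among policies that do not see the errors; see also \cite{li}. We keep the receiver of \cite{jiang}, allow policies that see all errors, and take the worst case over joint laws. The contributions are as follows.

1) Both policies of \cite{jiang} belong to exact saddle points against non-anticipating correlation, for every $N$ and every horizon. This holds for two-state sources with arbitrary flip probabilities $p_n\le1/2$ (Theorem~\ref{th:two}). It also holds for homogeneous Gaussian or lazy random walks with any non-decreasing error function (Theorem~\ref{th:walk}). In the homogeneous cases the saddle value is the round-robin error, so no deterministic policy has a better guarantee than the separate approach.

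2) We give a randomized scheme, \emph{flat sampling}, which needs no knowledge of the correlation. For bounded errors and sources that vary on the time scale of $N$ slots, it is asymptotically minimax over horizons of order $N$, with no Markov or stationarity assumption (Theorem~\ref{th:gen}). For homogeneous two-state sources and for random walks with squared error, it is asymptotically minimax in the long run and strictly beats round robin (Corollary~\ref{co:two} and Theorem~\ref{th:c}). The two-state value is obtained in closed form. The random-walk constant is shown to be universal and is bounded on both sides, but we do not determine it.

Several tools are borrowed. Worst-case analysis with fixed marginals, and the extremal role of comonotone variables, appear in \cite{meil,agrawal}. Our comparison with round robin is a rollout argument in the spirit of \cite{antunes}. Resource constraints imposed conditionally on a shared signal are used in \cite{brown}, and guiding an arm by a simulated copy of itself is used in \cite{hong}. In those two works the joint law is known.

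\section{System Model and Preliminaries}
Node $n\in\{1,\dots,N\}$, $N\ge2$, has status $s_n(t)$. The receiver holds $\hat s_n(t)$, with $\hat s_n(0)=s_n(0)$. In slot $t\ge1$ the statuses move, and then at most one node is updated, which sets $\hat s_n(t)=s_n(t)$. The other estimates are unchanged. A policy may use all present and past statuses and a random seed. It is \emph{deterministic} if it has no seed. We write $x_+=\max\{x,0\}$.

\subsection{Tracking Error under an Unknown Joint Law}
A \emph{coupling} $Q$ is any joint law of the $N$ source paths with the prescribed marginal laws. Seeds are independent of the paths. For an error function $\delta$, let
\[
\Delta_T(\pi,Q)=\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N w_n\,\E\,\delta(s_n(t),\hat s_n(t)),\qquad \Delta_\infty=\limsup_{T\to\infty}\Delta_T .
\]
The weights are $w_n=1$ unless stated otherwise. Nodes are \emph{homogeneous} if they have the same law and unit weights. In that case $Q^{\mathsf{id}}$ denotes the coupling $s_1=\dots=s_N$, and we define
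\[
\Vid_{N,T}=\inf_\pi\Delta_T(\pi,Q^{\mathsf{id}}),\qquad
\Vran_{N,T}=\inf_\pi\sup_Q\Delta_T(\pi,Q).
\]
Restricting the second infimum to deterministic policies defines $\Vdet_{N,T}$. The index $T$ is dropped when $T=\infty$.

For Markov sources we also use \emph{reactive laws}. Such a law draws the next status vector from a distribution that may depend on all past statuses and past updates, subject to each node moving according to its own transition kernel. This is what we mean by non-anticipating correlation. It includes independent sources, identical sources, and Gaussian walks with any correlation matrix.

Running a reactive law against a deterministic policy $\pi$ produces a coupling, and on that coupling $\pi$ takes the same actions. Therefore
\begin{equation}\label{eq:det}
\sup_Q\Delta_T(\pi,Q)\ge\Delta_T(\pi,Q^\circ)\quad\text{for deterministic $\pi$ and reactive $Q^\circ$.}
\end{equation}

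\subsection{Blind Schedules}
A schedule is \emph{blind} if it ignores the statuses, as AoI scheduling of active sources does. Its error is the same under all couplings and reactive laws. Let $\Vrr_{N,T}$ be the error of round robin. Then
\[
\Vid_{N,T}\le\Vran_{N,T}\le\Vdet_{N,T}\le\Vrr_{N,T}.
\]
The age of a node is the time since its last update, counting time $0$ as an update. Under any policy, the sorted ages at time $t$ satisfy
\begin{equation}\label{eq:ages}
A_{(k)}\ge\min\{k,t\},\qquad k=0,\dots,N-1,
\end{equation}
with equality for round robin.

\section{Two-State Markov Sources with Unknown Correlation}
Let $s_n(t)\in\{0,1\}$ flip with probability $p_n$ in each slot, where $0<p_1\le\dots\le p_N\le1/2$, and let $\delta(x,y)=\mathbf 1\{x\ne y\}$. The \emph{slowest-first} policy $\pi^*$ of \cite[Theorem 1]{jiang} updates the node of smallest index among those in error.

\subsection{A Saddle Point for Slowest-First}
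Define a reactive law $Q^\circ$ using one fresh uniform variable $U_t\in(0,1)$ per slot. A correct node $n$ flips if $U_t<p_n$, and a node in error flips if $U_t>1-p_n$. Errors thus appear together and disappear together.

\begin{tcolorbox}
\begin{theorem}[Saddle Point for Two-State Sources]\label{th:two}
Let $w_1\ge\dots\ge w_N\ge0$. For every $T\le\infty$, every policy $\pi$ and every reactive law $Q$,
\[
\Delta_T(\pi^*,Q)\le\Delta_T(\pi^*,Q^\circ)\le\Delta_T(\pi,Q^\circ).
\]
Hence, under every reactive law, $\pi^*$ is at least as good as every blind schedule. For homogeneous nodes with $p_n=p$,
\begin{equation}\label{eq:rr2}
\Vdet_N=\Vrr_N=\frac12-\frac{1-(1-2p)^N}{4Np}.
\end{equation}
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
See Appendix~\ref{ap:two}.
\end{IEEEproof}

\begin{remark}
In \cite{jiang} the error is charged after the next move of the source. Under a reactive law this maps an error probability $x$ to $p_n+(1-2p_n)x$, so that convention is covered by taking $w_n=1-2p_n$.
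\end{remark}

\subsection{Identical Sources}
The law $Q^\circ$ must know which nodes are in error, and a coupling does not know the seed of a randomized policy. An obvious difficult coupling that needs no such knowledge is $Q^{\mathsf{id}}$.

\begin{prop}\label{pr:id}
For homogeneous nodes under $Q^{\mathsf{id}}$, any policy that corrects an error whenever there is one is optimal in the long run, and
\[
\Vid_N=\frac{(N-1)p}{2+2(N-1)p}.
\]
\end{prop}
\begin{IEEEproof}
Put $\alpha=1/(2+2(N-1)p)$, $f(k)=\alpha k(k+1)$ and $g=\alpha pN(N-1)$. Expanding gives
\[
k+(1-p)f(k-1)+pf(N-k-1)=f(k)+g .
\]
Let $K_t$ be the number of errors after slot $t$. Then $K_{t+1}\ge K_t-1$ if the source does not flip, and $K_{t+1}\ge N-K_t-1$ if it does. The function $f$ is non-decreasing on $\{-1,\dots,N\}$, with $f(-1)=f(0)$. Hence $\E f(K_{t+1})\ge\E f(K_t)+g-\E K_t$, with equality for the stated policies. Summing over $t$ gives $\Vid_N=g/N$.
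\end{IEEEproof}

For $p=\lambda/N$ this tends to $\lambda/(2+2\lambda)$. That is strictly below the limit of \eqref{eq:rr2}, because $e^{-2\lambda}>(1-\lambda)/(1+\lambda)$. The next section shows that the smaller value can be guaranteed under all couplings at once.

\section{Flat Sampling for Arbitrarily Correlated Sources}
A \emph{sampler} is a rule by which a node issues update requests, causally, from its own path and its own seed. Let $\tau(t)$ be the time of its last request up to $t$, with $\tau(t)=0$ if there is none. A threshold sampler concentrates its requests at times determined by the path, so correlated nodes request in bursts. The following property prevents this.

\begin{defi}[Flat Sampler]
A sampler is \emph{flat with rate $r$} if, for every $t\ge1$,
\[
\Pr\{\text{request at } t\mid\text{the entire source path}\}\le r\quad\text{a.s.}
\]
\end{defi}

A flat sampler can still depend strongly on the error. Let a node simulate $N$ receiver estimates of its \emph{own} source, which we call copies, and schedule them by a policy designed for $Q^{\mathsf{id}}$. At time $0$ it picks one copy uniformly at random, and it requests whenever that copy is updated. At most one copy is updated per slot, so this sampler is flat with rate $1/N$. Its expected error is the average error of the simulated policy.

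\begin{tcolorbox}[title=Flat Sampling (FS)]
\textbf{Parameters}: $0<\varepsilon<1$ and frames of $L=\lceil24\varepsilon^{-2}\ln N\rceil$ slots.\\
\textbf{Nodes}: Node $n$ runs a flat sampler with rate $r_n$, where $\sum_nr_n\le1-\varepsilon$. The seeds are independent.\\
\textbf{Each slot}: The node at the head of a first-in first-out queue, if any, sends its current status and leaves the queue.\\
\textbf{End of each frame}: Every node that requested during the frame joins the queue, unless it is already there.
\end{tcolorbox}

The controller sees only request bits. We do not model the cost of conveying them.

\subsection{Delay under an Arbitrary Coupling}
\begin{lemma}\label{le:q}
Run FS under any coupling. Fix a node and a time $t$, and let $\sigma$ be the time of its last update up to $t$. For an integer $H\ge1$, put $u=(t-H)_+$ and
\[
\mathcal E_H=\bigl\{\sigma\in[\tau(u),\tau(u)+H]\cup[u,t]\bigr\}.
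\]
Then $\mathcal E_{N+L}$ always holds. Given all source paths and the seed of this node, $\mathcal E_{2L}$ has probability at least $1-N^{-2}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:q}.
\end{IEEEproof}

\subsection{Identical Sources Are Asymptotically the Worst Case}
Let the status space be Polish, with a metric $\rho\le1$. Assume that $0\le\delta\le1$, that $\delta(x,x)=0$, and that $\delta$ is $1$-Lipschitz in each argument. On a countable status space with the discrete metric, the Lipschitz condition is automatic. Let $\Omega_H(u)$ be the diameter of $\{s(u),\dots,s(u+H)\}$.

\begin{tcolorbox}
\begin{theorem}[Reduction to Identical Sources]\label{th:gen}
For homogeneous nodes with any source law, $\delta$ as above, $T<\infty$, and $\varepsilon,L$ as in FS,
\[
0\le\Vran_{N,T}-\Vid_{N,T}\le\varepsilon+N^{-2}+\Bigl(2+\frac TN\Bigr)\omega,\qquad \omega=\max_{0\le u\le T}\E\,\Omega_{2L}(u).
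\]
The upper bound holds with the infimum in $\Vran_{N,T}$ restricted to FS. In particular, $\Vran_{N,T}-\Vid_{N,T}\to0$ if $T=O(N)$ and $s(t)=X(t/N)$ for a fixed c\`adl\`ag process $X$ with no fixed times of discontinuity.
\end{theorem}
\end{tcolorbox}

For two-state sources the horizon may be infinite.

\begin{coro}[Minimax Error for Two-State Sources]\label{co:two}
For homogeneous two-state sources with $p=\lambda/N$ and fixed $\lambda>0$,
\[
\lim_{N\to\infty}\Vran_N=\frac{\lambda}{2(1+\lambda)},
\]
and FS attains this limit.
\end{coro}
\begin{IEEEproof}
Both results are proved in Appendix~\ref{ap:gen}.
\end{IEEEproof}

\begin{remark}
The advantage that survives correlation relies on sources that turn back. Suppose the paths are real and non-decreasing, as for a counter, and $\delta$ is non-decreasing in $|x-y|$. Under $Q^{\mathsf{id}}$ an older estimate is then never better. By \eqref{eq:ages}, $\Vid_{N,T}=\Vran_{N,T}=\Vrr_{N,T}$, so the separate approach is exactly minimax even among randomized policies.
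\end{remark}

\section{Random-Walk Sources with Unknown Correlation}
Now each source is a random walk whose increments are distributed as a symmetric variable $a$. Let $S_k$ be a sum of $k$ independent increments. The signed error is $e_n=s_n-\hat s_n$, and the cost is $\delta(|e_n|)$, where $\delta\ge0$ is non-decreasing.

Call the walk \emph{monotone} if $|d+a|$ is stochastically non-decreasing in $d$ over the attainable errors $d\ge0$. Gaussian walks are monotone. So are lazy walks, by which we mean nearest-neighbor walks with stay probability at least $1/3$. The $\pm1$ walk is not, because of parity.

\subsection{A Saddle Point for the Index Policy}
Let $\pi^\dagger$ update a node with the largest $|e_n|$. This is the index policy of \cite{jiang} for homogeneous nodes.

\begin{tcolorbox}
\begin{theorem}[Saddle Point for Random Walks]\label{th:walk}
Let the nodes be homogeneous and $T\le\infty$.

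(a) If the walk is monotone, or if $x\mapsto\delta(|x|)$ is convex, then $\Delta_T(\pi^\dagger,Q)\le\Vrr_{N,T}$ for every reactive law $Q$.

(b) If the walk is monotone, there is a reactive law $Q^\circ$ with $\Delta_T(\pi,Q^\circ)\ge\Vrr_{N,T}$ for every policy $\pi$. Hence $\Vdet_{N,T}=\Vrr_{N,T}$.

(c) For the $\pm1$ walk and $\delta(d)=d^2$, $\Vdet_N\ge\Vrr_N-2\sqrt N$.
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
See Appendix~\ref{ap:walk}.
\end{IEEEproof}

\subsection{The Minimax Mean-Square Error}
Call an increment law \emph{admissible} if it is symmetric, $\E a^2=1$ and $\kappa=\E a^4<\infty$. For $\delta(d)=d^2$, round robin then has error $(N-1)/2$.

\begin{tcolorbox}
\begin{theorem}[A Universal Minimax Constant]\label{th:c}
Let $\delta(d)=d^2$. There is a constant $c^*$ with
\[
\frac14\le c^*\le\frac{25}{54}
\]
such that, for every admissible increment law,
\[
\lim_{N\to\infty}\frac{\Vran_N}{N}=\lim_{N\to\infty}\frac{\Vid_N}{N}=c^* .
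\]
Moreover, for weights in a fixed compact subset of $(0,\infty)$, FS with suitable samplers satisfies
\begin{equation}\label{eq:w}
\sup_Q\Delta_\infty(\mathrm{FS},Q)\le\frac{c^*+o(1)}N\Bigl(\sum_n\sqrt{w_n}\Bigr)^2 .
\end{equation}
\end{theorem}
\end{tcolorbox}
\begin{IEEEproof}
See Appendix~\ref{ap:c}.
\end{IEEEproof}

The error of a blind schedule is its weighted AoI, which is at least $(\sum_n\sqrt{w_n})^2/(2N)-O(1)$ \cite{kadota}. Thus FS asymptotically beats every blind schedule by a factor of at least $1/(2c^*)\ge27/25$, whatever the correlation.

\subsection{Comparison of the Guarantees}
Table~\ref{tab} collects the limits for homogeneous nodes. Its first column is Whittle's relaxation, in which only the average update rate is constrained, so that the coupling plays no role. The entry $1/6$ is the single-source value \cite{astrom,sun}. The two-state entry comes from the balance equation $2pN\Delta_\infty=Np-r$, where $r\le1$ is the rate of corrections. In both rows the relaxation is strictly too optimistic under unknown correlation. For random walks, the factor-three gain over round robin falls to at most two.

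\begin{table}[h]
\centering
\caption{Long-run errors as $N\to\infty$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
 & Relaxation & Minimax, randomized & Minimax, deterministic\\\hline
Two-state, $p=\lambda/N$ & $\frac12(1-\frac1\lambda)_+$ & $\frac{\lambda}{2(1+\lambda)}$ & $\frac12-\frac{1-e^{-2\lambda}}{4\lambda}$\\
Gaussian or $\pm1$ walk, squared error$/N$ & $\frac16$ & $c^*\in[\frac14,\frac{25}{54}]$ & $\frac12$
\end{tabular}
\end{table}

\section{Conclusions}
For the homogeneous sources in Table~\ref{tab}, correlation can remove the whole leading-order advantage of any deterministic unified policy. Private randomization preserves part of it, and the part preserved is exactly what is achievable on identical sources. The lower bounds concern the receiver of \cite{jiang}; one that fuses samples across nodes could do better. The value of $c^*$, and the exact randomized minimax error for heterogeneous nodes, remain open.

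\appendices
\section{Proof of Theorem~\ref{th:two}}\label{ap:two}
For an error vector $x\in\{0,1\}^N$, let $K_j(x)=\sum_{n\le j}x_n$, with $K_0=0$. Setting $w_{N+1}=0$, the cost is $\sum_j(w_j-w_{j+1})K_j$, which has non-negative coefficients. An update by $\pi^*$ acts on all $j$ simultaneously by
\begin{equation}\label{eq:serve}
K_j\mapsto(K_j-1)_+,
\end{equation}
and no action gives a smaller $K_j$.

Let $I=\#\{n:p_n\le\min(U_t,1-U_t)\}$ and $\chi=\mathbf 1\{U_t<1/2\}$. A move under $Q^\circ$ keeps $x_n$ for $n\le I$ and overwrites it by $\chi$ for $n>I$. Thus
\begin{equation}\label{eq:move}
K_j\mapsto K_{\min(j,I)}+\chi\,(j-I)_+ .
\end{equation}
Both maps are monotone in the vector $(K_j)$. For a given sequence $(U_t)$, the policy $\pi^*$ therefore minimizes every $K_j$ at every time. This proves the second inequality.

For the first, let $J_k(x)$ be the expected cost of $k$ slots under $(\pi^*,Q^\circ)$, starting from errors $x$ just before an update. For a given $(U_t)$, \eqref{eq:serve} and \eqref{eq:move} express each later $K_j$ as a non-decreasing convex function of a \emph{single} $K_i(x)$, where $i$ does not depend on $x$. Taking expectations,
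\[
J_k(x)=\sum_{i=0}^Ng_{k,i}(K_i(x))\quad\text{with every $g_{k,i}$ convex.}
\]

Given the history after an update, the error indicators $X_n$ after the next move have the same means under all reactive laws. Under $Q^\circ$ they indicate nested events, since each is non-increasing in $U_t$. For $0\le m\le i$, let $P$ consist of the $i-m$ indices $n\le i$ with the smallest means. Then
\[
(K_i(X)-m)_+\le\sum_{n\in P}X_n,
\]
with equality a.s.\ for nested events. A convex function on $\{0,\dots,i\}$ is an affine function plus a non-negative combination of the functions $(\cdot-m)_+$. So $Q^\circ$ maximizes the conditional expectation of $J_k(X)$. Backward induction gives the first inequality for finite $T$, and hence for $T=\infty$.

The claim on blind schedules follows because their error does not depend on $Q$.

Finally, let $p_n=p$. A move under $Q^\circ$ makes all nodes wrong, makes all nodes correct, or changes nothing. After all nodes become wrong, round robin corrects one in each slot until none is left or the errors are overwritten again. It therefore has the same $K_N$ as $\pi^*$ at all times, and \eqref{eq:det} gives $\Vdet_N=\Vrr_N$. Averaging $(1-(1-2p)^k)/2$ over the ages $k=0,\dots,N-1$ yields \eqref{eq:rr2}.

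\section{Proof of Lemma~\ref{le:q}}\label{ap:q}
Write $\tau=\tau(u)$. If $\tau=0$, then either $\sigma=0$ or the last update was caused by a request after $u$, so $\mathcal E_H$ holds.

Otherwise let $\tau$ lie in frame $k$, that is, $(k-1)L<\tau\le kL$. Let $q_k\le N$ be the queue length after the arrivals at the end of that frame. The node is then in the queue, so it is next updated at a time $v$ with
\[
kL<v\le kL+q_k\le\tau+L+q_k .
\]
Suppose $L+q_k\le H$. Then $v\le\tau+H\le t$, so $\sigma\ge v$. If $\sigma=v$, then $\mathcal E_H$ holds. If $\sigma>v$, the node rejoined the queue because of a request in a later frame. That request is later than $\tau$, hence later than $u$, so $\sigma\in[u,t]$. This proves the claim on $\mathcal E_{N+L}$, and shows that $\mathcal E_{2L}$ holds whenever $q_k\le L$.

Condition on all paths and on the seed of the node, which fixes $k$. Let $Y_j$ be the number of \emph{other} nodes that request in frame $j$. Their seeds are independent, so $Y_j$ is conditionally a sum of independent Bernoulli variables. By flatness its mean is at most $(1-\varepsilon)L$. Since $\varepsilon L\ge2$, Bernstein's inequality with deviation $\varepsilon L/2$ gives
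\[
\Pr\{Y_j\ge L-1\}\le e^{-\varepsilon^2L/8}\le N^{-3}.
\]
With probability at least $1-N^{-2}$, we thus have $Y_j\le L-2$ in each of the last $\min(k,N)$ frames up to frame $k$. In those frames,
\[
q_j\le(q_{j-1}-L)_++L-1=\max\{q_{j-1}-1,\,L-1\}.
\]
The queue starts empty and never exceeds $N$, so $q_k\le L-1$.

\section{Proofs of Theorem~\ref{th:gen} and Corollary~\ref{co:two}}\label{ap:gen}
The lower bound holds because $Q^{\mathsf{id}}$ is a coupling. For the upper bound, take any policy for $Q^{\mathsf{id}}$, and let $f(t)$ be its expected error per node at time $t$, so that $f(0)=0$. Each node stays silent forever with probability $\varepsilon$. Otherwise it simulates this policy on its own path and follows a uniformly chosen copy. This sampler is flat with rate $(1-\varepsilon)/N$.

Fix a coupling, and condition on the node not being silent. Let $u=(t-2L)_+$, $\tau=\tau(u)$ and $\Omega=\Omega_{2L}$. In both cases of the event $\mathcal E_{2L}$, the assumptions on $\delta$ give
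\begin{equation}\label{eq:tri}
\delta(s(t),s(\sigma))\le\delta(s(u),s(\tau))+\Omega(u)+\Omega(\tau).
\end{equation}
The right side depends only on the path and seed of this node, so its law is the same under all couplings. The first term has mean $f(u)$, and the second has mean at most $\omega$. Given the path, each value $\tau=v\ge1$ has probability at most $1/N$. Hence
\begin{equation}\label{eq:om}
\E\,\Omega(\tau)\le\E\,\Omega(0)+\frac1N\sum_{v=1}^T\E\,\Omega(v)\le\Bigl(1+\frac TN\Bigr)\omega .
\end{equation}
Silence and the failure of $\mathcal E_{2L}$ add at most $\varepsilon+N^{-2}$. Since $\sum_{t=1}^Tf((t-2L)_+)\le\sum_{t=1}^Tf(t)$, the upper bound follows.

For the last claim take $\varepsilon=N^{-1/3}$, so that $L=o(N)$. Along any sequence with $u/N\to x$, we have $\Omega_{2L}(u)\to0$ a.s., because $X$ is a.s.\ continuous at $x$. Bounded convergence and compactness give $\omega\to0$.

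For Corollary~\ref{co:two}, simulate a policy from Proposition~\ref{pr:id}, with the same $\varepsilon$. Now $\E\,\Omega(v)\le2Lp$ for all $v$, and $2Lp\to0$. It remains to replace \eqref{eq:om} by a bound independent of $T$.

Suppose a block of $3N$ slots contains exactly one flip, located in its middle third. Then all copies are correct before the flip, and all are updated after it within the block. This event has probability $\beta_N=Np(1-p)^{3N-1}\to\lambda e^{-3\lambda}$, independently for disjoint blocks. Splitting according to whether $u-\tau\ge3kN$, we get
\[
\E\,\Omega(\tau)\le(1-\beta_N)^k+(1+3k)\,2Lp
\]
for every $k\ge1$, uniformly in $t$. Letting $N\to\infty$ and then $k\to\infty$ gives $\Vran_N-\Vid_N\to0$.

\section{Proof of Theorem~\ref{th:walk}}\label{ap:walk}
(a) Let $g_j(d)=\E\,\delta(|d+S_j|)$. By symmetry, $g_{j+1}(d)=\E g_j(|d+a|)$. Each $g_j$ is non-decreasing on the attainable errors. For a monotone walk this follows by induction, and in the convex case $g_j$ is even and convex.

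For a vector $\boldsymbol d$ of absolute errors, let $P_j(\boldsymbol d)$ index its $(N-j)_+$ smallest entries, and put
\[
\Psi_j(\boldsymbol d)=\sum_{n\in P_j(\boldsymbol d)}g_j(d_n)+\sum_{k=0}^{\min(j,N)-1}g_k(0).
\]
Thus $\Psi_0$ is the total cost. Let $\boldsymbol d(t)$ be the errors after slot $t$ under $\pi^\dagger$. We claim that, for $j\ge1$,
\begin{equation}\label{eq:psi}
\E[\Psi_{j-1}(\boldsymbol d(t+1))\mid\text{history up to }t]\le\Psi_j(\boldsymbol d(t)).
\end{equation}
For $j>N$ both sides are the same constant. For $j\le N$, recall that $\pi^\dagger$ replaces the largest error by zero. The $N-j+1$ smallest entries of $\boldsymbol d(t+1)$ are therefore this zero and the $N-j$ smallest of the numbers $|e_n(t)+a_n|$, where $a_n$ is the new increment of node $n$. The sum of $g_{j-1}$ over these entries is at most
\[
g_{j-1}(0)+\sum_{n\in P_j(\boldsymbol d(t))}g_{j-1}(|e_n(t)+a_n|).
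\]
The conditional mean of this expression involves only the marginal laws of the $a_n$, and \eqref{eq:psi} follows.

Iterating \eqref{eq:psi} gives
\[
\E\Psi_0(\boldsymbol d(t))\le\Psi_t(\boldsymbol 0)=\sum_{k=0}^{N-1}g_{\min(k,t)}(0),
\]
which is the cost of round robin at time $t$.

(b) Let $G(d,\cdot)$ be the quantile function of $|d+a|$. It is non-decreasing in $d$. In slot $t$, draw one uniform variable $U_t$. Then draw each $a_n$ from the increment law conditioned on $|e_n+a_n|=G(|e_n|,U_t)$. This defines a reactive law $Q^\circ$.

Let $\Phi_t(k)$ be the result of applying $G(\cdot,U_{t-k+1}),\dots,G(\cdot,U_t)$ in turn to $0$. It is non-decreasing in $k$, and for fixed $k$ it is distributed as $|S_k|$. Under any policy, a node of age $k$ at time $t$ has absolute error $\Phi_t(k)$. By \eqref{eq:ages}, round robin minimizes the cost for every sequence $(U_t)$. Now apply \eqref{eq:det}.

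(c) Draw one fair sign $\xi_t$ per slot, and let $a_n=\xi_t$ if $e_n\ge0$ and $a_n=-\xi_t$ otherwise. Between updates the absolute error follows $d\mapsto|d+\xi_t|$. Compare it with the monotone recursion $y\mapsto(y+\xi_t)_+$, also started from $0$. By induction, $y\le d\le y+1$. Applying the argument of (b) to $y$ bounds the long-run error of any policy from below by
\[
\frac1N\sum_{k<N}\E(|S_k|-1)_+^2\ge\frac1N\sum_{k<N}(k-2\sqrt k)\ge\frac{N-1}2-2\sqrt N .
\]
Again \eqref{eq:det} completes the proof.

\section{Proof of Theorem~\ref{th:c}}\label{ap:c}
For a process $x$, put $\|x\|^2=\limsup_TT^{-1}\sum_{t<T}\E x(t)^2$. This seminorm is unchanged by a fixed delay. For a sampler of an admissible walk $s$, let $e(t)=s(t)-s(\tau(t))$, and call $\|e\|^2$ its \emph{cost}.

Here $\Omega_H(u)$ is the ordinary diameter of $\{s(u),\dots,s(u+H)\}$. Doob's inequality gives $\E\Omega_H(u)^2\le CH$ and $\E\Omega_H(u)^4\le CH^2$. Constants $C$ depend only on the increment laws.

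\subsection{Two Lemmas on Samplers}
\begin{lemma}\label{le:age}
Let the requests of a sampler cut $[0,T)$ into cycles of lengths $\ell_i$. Then
\begin{equation}\label{eq:len}
\sum_i\E\ell_i^2\le\sum_{t<T}\bigl(20\,\E e(t)^2+4\kappa\bigr).
\end{equation}
Moreover, for $\zeta>0$, and with $\Omega_H$ taken from any admissible walk on the same probability space,
\begin{equation}\label{eq:osc}
\|\Omega_H(\tau(\cdot))\|^2\le\zeta(10\|e\|^2+2\kappa)+C(H+H^2/\zeta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The endpoints of a cycle are bounded stopping times. Let $\ell$ be its length, and $X_j$ the displacement $j$ steps into it. By symmetry and optional stopping,
\[
\E X_\ell^4=\E\sum_{j<\ell}(6X_j^2+\kappa),\qquad
\E(X_\ell^2-\ell)^2=\E\sum_{j<\ell}(4X_j^2+\kappa-1).
\]
Since $\ell^2\le2X_\ell^4+2(X_\ell^2-\ell)^2$, summing over cycles gives \eqref{eq:len}.

The ages $t-\tau(t)$ in a cycle sum to at most $\ell^2/2$. So the long-run mean age is at most $10\|e\|^2+2\kappa$. Also,
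\[
\Omega_H(\tau(t))^2\le\zeta\,(t-\tau(t))+\sum_{j=0}^t\bigl(\Omega_H(t-j)^2-\zeta j\bigr)_+ .
\]
The variables $\Omega_H(u)$ have the same law for all $u$, and $\sum_{j\ge0}(x-\zeta j)_+\le x+x^2/(2\zeta)$. This gives \eqref{eq:osc}.
\end{IEEEproof}

\begin{lemma}\label{le:tr}
Let $\nu,\nu'$ be admissible laws and $\theta>0$. There is a constant $C_\theta$, depending only on $\nu,\nu',\theta$, such that every sampler for $\nu$ with cost $f$ can be converted into a sampler for $\nu'$ with cost at most $(1+\theta)f+C_\theta$. The conversion preserves flatness and rate. Also, $\Vid_N(\nu')\le(1+\theta)\Vid_N(\nu)+C_\theta$ for all $N$.
\end{lemma}
\begin{IEEEproof}
Fix $\eta\in(0,1)$. For both laws, $S_h/\sqrt h$ converges to the standard normal law, and its fourth moment converges to $3$. It therefore converges in the Wasserstein distance of order four \cite[Theorem 6.9]{villani}. So for some $h$ the two $h$-step paths can be coupled so that their endpoints differ by a centered variable with fourth moment at most $\eta^4h^2$. Concatenating independent such blocks gives walks $s$ and $s'$ for which $Z_k=s'(kh)-s(kh)$ is a martingale.

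An observer of $s'$ can generate block $k$ of $s$ at time $kh$, from its conditional law. It then knows $s(t)$ by time $t+h$. Let it run the given sampler on $s$ and issue each request $h$ slots later. Conditioning on both paths shows that flatness and rate are preserved.

Put $k(t)=\lceil t/h\rceil$ and $\tau=\tau(t)$. Let $\Omega,\Omega'$ be the $h$-step diameters of $s,s'$. The new error satisfies
\begin{equation}\label{eq:tr}
|e'(t+h)|\le|e(t)|+|Z_{k(t)}-Z_{k(\tau)}|+(\Omega+\Omega')(t)+(\Omega+\Omega')(\tau).
\end{equation}
By \eqref{eq:osc} with $\zeta=\eta^2$, the last two terms have seminorm at most $C\eta\|e\|+C_\eta$.

For the $Z$ term, consider a cycle $[v,v+\ell)$. The indices $k(v)$ and $k(v+\ell)$ are stopping times for the filtration generated by the blocks and the seed of the given sampler. Their difference $b$ satisfies $h^2b^2\le2\ell^2+2h^2\ell$. Let $Z^*=\max_{0\le j\le b}|Z_{k(v)+j}-Z_{k(v)}|$. The Burkholder--Rosenthal inequality \cite{burk} states that a martingale $M$ started at zero satisfies
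\[
\E\max_jM_j^4\le C\Bigl(\E\langle M\rangle_\infty^2+\sum_j\E(M_j-M_{j-1})^4\Bigr).
\]
Since $b\le b^2$, it gives $\E(Z^*)^4\le C\eta^4h^2\E b^2$. The contribution of the cycle is thus at most
\[
\E[\ell(Z^*)^2]\le\eta^2\E\ell^2+\eta^{-2}\E(Z^*)^4\le C\eta^2\,\E[\ell^2+h^2\ell].
\]
By \eqref{eq:len}, the $Z$ term also has seminorm at most $C\eta\|e\|+C_\eta$. Hence \eqref{eq:tr} yields $\|e'\|\le(1+C\eta)\|e\|+C_\eta$, and a small $\eta$ proves the first claim.

For the last claim, run a policy for $N$ identical sources on the one simulated walk $s$, with the same delay. It still makes at most one update per slot. Apply the bound to the sampler that follows a uniformly chosen node.
\end{IEEEproof}

\subsection{Existence and Universality of the Limit}
Let $F_M$ be $\Vid_M$ for Gaussian increments, and define $c^*=\liminf_MF_M/M\le1/2$. Lemma~\ref{le:tr} gives $\liminf_N\Vid_N/N\ge c^*$ for every admissible law. Since $\Vid_N\le\Vran_N$, both limits follow once \eqref{eq:w} is proved.

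Fix $M$, $\theta$ and $\varepsilon$, and a policy for $M$ identical Gaussian walks with error at most $F_M+1$. For an integer $h\ge1$, define a sampler for a Gaussian walk as follows. Draw a uniform phase $\phi\in\{0,\dots,h-1\}$ and a uniform copy. Run the policy on the walk $(s(\phi+kh)-s(\phi))/\sqrt h$, $k\ge0$. Request at time $\phi+kh$ if the chosen copy is updated at step $k$.

This sampler is flat with rate $1/(Mh)$. Its error is the sum of three orthogonal terms: $\sqrt h$ times the simulated error, the displacement since the last grid time, and, until the first request, $s(\phi)-s(0)$. Its cost is therefore at most $h(F_M+3)$.

For node $n$ choose
\[
r_n=(1-\varepsilon)\frac{\sqrt{w_n}}{\sum_m\sqrt{w_m}},\qquad h_n=\Bigl\lceil\frac1{Mr_n}\Bigr\rceil .
\]
Lemma~\ref{le:tr} then provides a flat sampler for the actual increment law, with rate $r_n$ and cost
\begin{equation}\label{eq:fn}
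f_n\le(1+\theta)\frac{F_M+3}{Mr_n}+O(1)=O(N).
\end{equation}

Run FS with these samplers under any coupling. As in \eqref{eq:tri}, on $\mathcal E_H$ the true absolute error of node $n$ at time $t$ is at most
\[
B_H(t)=|e(u)|+\Omega_H(u)+\Omega_H(\tau(u)),\qquad u=(t-H)_+ .
\]
This bound depends only on the path and seed of the node. By Lemma~\ref{le:q}, its long-run mean-square error is at most $\|B_{2L}\|^2+N^{-2}\|B_{N+L}\|^2$. Taking $\zeta=H/\sqrt N$ in \eqref{eq:osc} gives
\[
\|B_H\|\le\sqrt{f_n}+O(N^{1/4}H^{1/2}).
\]
Since $L=O(\ln N)$, the error is at most $f_n+o(N)$, uniformly over nodes and couplings. By \eqref{eq:fn},
\[
\sup_Q\Delta_\infty(\mathrm{FS},Q)\le\frac{1+\theta}{1-\varepsilon}\cdot\frac{F_M+3}{M}\cdot\frac{(\sum_n\sqrt{w_n})^2}{N}+o(N).
\]
Now let $\theta,\varepsilon\to0$, and let $M\to\infty$ along a sequence attaining the lower limit, all sufficiently slowly with $N$. This proves \eqref{eq:w}.

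\subsection{The Bound $c^*\ge1/4$}
Take identical sources and any policy with $\Delta_\infty<\infty$. Let $Y_t=\sum_ne_n(t)$ and $G_t=\sum_ne_n(t)^2$, so that $Y_t^2\le NG_t$. Let $R_t$ be the signed error removed in slot $t$, with $R_t=0$ in an idle slot. Since $\E G_t=\E G_{t-1}+N-\E R_t^2$,
\[
\sum_{t=1}^T\E R_t^2\le NT .
\]
All errors receive the same increment $a_t$, so $Y_t+R_t=Y_{t-1}+Na_t$. Squaring, summing and using the Cauchy--Schwarz inequality,
\[
N^2T=\E Y_T^2+2\sum_{t=1}^T\E Y_tR_t+\sum_{t=1}^T\E R_t^2\le N\,\E G_T+2N^{3/2}T\sqrt{\Delta_T}+NT .
\]
Because $\Delta_\infty<\infty$, $\E G_T$ is bounded along a subsequence. Dividing by $T$ along it gives $\Delta_\infty\ge(N-1)^2/(4N)$. Hence $c^*\ge1/4$.

\subsection{The Bound $c^*\le25/54$}
Take $M$ identical Gaussian walks. Use rounds of $M$ slots, and in each round update every node once, in decreasing order of its absolute error at the start of the round. Whatever the order, the ages at the end of a round are $0,\dots,M-1$. The errors, listed by age, are distributed as $(S_0,\dots,S_{M-1})$.

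In the next round, a node that has $j$ nodes ahead of it carries its initial squared error for $j$ slots. The rest of the expected cost does not depend on the order. So each pair of nodes contributes the initial squared error of the one served later. For the pair of ages $i<k$, this is $S_i^2$ under round robin and $\min(S_i^2,S_k^2)$ under our policy. Therefore
\[
F_M\le\frac{M-1}2-\frac1{M^2}\sum_{0\le i<k<M}\E(S_i^2-S_k^2)_+ .
\]
Let $W$ be a Wiener process and $\psi(r)=\E(W_r^2-W_1^2)_+$. The summand equals $k\psi(i/k)$, so passing to Riemann sums gives $c^*\le\frac12-\frac13\int_0^1\psi(r)\,dr$.

Write $W_r=\sqrt r\,\varrho\cos\varphi$ and $W_1-W_r=-\sqrt{1-r}\,\varrho\sin\varphi$, where $\varphi$ is uniform and independent of $\varrho$, and $\E\varrho^2=2$. Then
\[
W_r^2-W_1^2=\varrho^2\bigl(2\sqrt{r(1-r)}\sin\varphi\cos\varphi-(1-r)\sin^2\varphi\bigr).
\]
This is positive exactly when $\varphi$ modulo $\pi$ lies in $(0,\varphi_r)$, where $\varphi_r=\arctan(2\sqrt{r/(1-r)})$. Integrating over $\varphi$,
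\[
\psi(r)=\frac2\pi\sqrt{r(1-r)}-\frac{(1-r)\varphi_r}\pi .
\]
The first term integrates to $1/4$. For the second, integration by parts and the substitution $y=\tan\varphi_r$ give
\[
\int_0^1(1-r)\varphi_r\,dr=8\int_0^\infty\frac{dy}{(4+y^2)^2(1+y^2)}=8\Bigl(\frac\pi{18}-\frac\pi{36}-\frac\pi{96}\Bigr)=\frac{5\pi}{36}.
\]
Thus $\int_0^1\psi=1/9$, and $c^*\le\frac12-\frac1{27}=\frac{25}{54}$.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{jiang} Z. Jiang, S. Zhou, Z. Niu, and Y. Cheng, ``A unified sampling and scheduling approach for status update in multiaccess wireless networks,'' arXiv:1812.05215, 2018.
\bibitem{walsh} G. C. Walsh, H. Ye, and L. G. Bushnell, ``Stability analysis of networked control systems,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 10, 2002.
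\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE CDC}, 2002.
\bibitem{sun} Y. Sun, Y. Polyanskiy, and E. Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' arXiv:1707.02531, 2017.
\bibitem{chen} X. Chen, X. Liao, and S. Saeedi Bidokhti, ``Real-time sampling and estimation on random access channels: Age of information and beyond,'' arXiv:2007.03652, 2020.
\bibitem{ornee} T. Z. Ornee and Y. Sun, ``Remote estimation of Gauss-Markov processes over multiple channels: A Whittle index policy,'' arXiv:2305.04809, 2023.
\bibitem{blind} R. Blind and F. Allg\"ower, ``On time-triggered and event-based control of integrator systems over a shared communication system,'' \emph{Math. Control Signals Syst.}, vol. 25, 2013.
\bibitem{xia} M. Xia, V. Gupta, and P. J. Antsaklis, ``Networked state estimation over a shared communication medium,'' in \emph{Proc. American Control Conf.}, 2013.
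\bibitem{rama} R. V. Ramakanth, V. Tripathi, and E. Modiano, ``Monitoring correlated sources: AoI-based scheduling is nearly optimal,'' arXiv:2312.16813.
\bibitem{li} A. Li and E. Uysal, ``Optimal sampling and scheduling for remote fusion estimation of correlated Wiener processes,'' arXiv:2510.22288, 2025.
\bibitem{meil} I. Meilijson and A. N\'adas, ``Convex majorization with an application to the length of critical paths,'' \emph{J. Appl. Probab.}, vol. 16, 1979.
\bibitem{agrawal} S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, ``Price of correlations in stochastic optimization,'' \emph{Oper. Res.}, vol. 60, 2012.
\bibitem{antunes} D. Antunes and W. P. M. H. Heemels, ``Rollout event-triggered control: Beyond periodic control performance,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{brown} D. B. Brown and J. Zhang, ``Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality,'' \emph{Oper. Res.}, vol. 70, 2022.
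\bibitem{hong} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, 2018.
\bibitem{villani} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{burk} D. L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol. 1, 1973.
\end{thebibliography}
\end{document}
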